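\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\renewenvironment{proof}{\noindent{\bfseries Proof:}}{\qed\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\bp{\mathbf{p}}
\def\bu{\mathbf{u}}
\def\bz{\mathbf{z}}
\def\bZ{\mathbf{Z}}
\def\eps{\varepsilon}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{A Short Proof of the Cohen--Fedyashov Theorem on Ergodic Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short proof of a theorem of Cohen and Fedyashov on non zero-sum ergodic games. The state has a dissipative linear drift with a bounded Lipschitz perturbation, and constant invertible volatility. The costs and the controlled drift are bounded, and the generalised Isaacs condition holds with equilibrium Hamiltonians continuous in $z$. Under these assumptions the associated system of ergodic BSDEs has a Markovian solution, which yields a Nash equilibrium. The proof applies the Schauder--Tychonoff theorem once and the maximum principle once, and uses no earlier result on BSDEs. It also gives an explicit uniform bound on $Z$.

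\noindent MSC: 91A15, 60H10, 93E20

\noindent Keywords: Ergodic BSDE, Nash equilibrium, Ornstein--Uhlenbeck semigroup, maximum principle
\end{abstract}

\section{Introduction}

In an ergodic stochastic differential game several players steer one diffusion, and each wishes to minimise a long run average cost. Equilibria of such games have been studied through occupation measures by Borkar and Ghosh \cite{BG}, and through Bellman systems by Bensoussan and Frehse \cite{BF}. The approach by backward stochastic differential equations (BSDEs) goes back, in finite horizon, to Hamad\`ene, Lepeltier and Peng \cite{HLP}. Its difficulty is that one must solve a system whose driver is merely continuous. Hamad\`ene, Shi and Wu \cite{HSW} have recently treated such systems in infinite horizon, under integrability conditions in time which exclude the ergodic case. That case is the subject of Cohen and Fedyashov \cite{CF}. Their main theorem \cite[Theorem 4]{CF} states that, for a dissipative nondegenerate state equation, bounded costs and controlled drift, and continuous Hamiltonians satisfying the generalised Isaacs condition, the system of ergodic BSDEs (EBSDEs) has a Markovian solution. Their proof, the only one we know, is a Picard iteration. Each step solves a Lipschitz EBSDE by the theory of Debussche, Hu and Tessitore \cite{DHT}, which rests on discounted BSDEs, a coupling estimate and a vanishing discount limit. The iterates are then controlled by a comparison lemma and by gradient estimates from \cite{CF2}.

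The goal of this paper is to prove the same theorem without any of these tools. We move the whole nonlinear drift into the driver, so that the only equation to be solved is the Poisson equation of the Ornstein--Uhlenbeck process, whose solution is a Gaussian integral. Once the driver is truncated, the gradient of the solution is a fixed point of a compact map. A maximum principle then bounds this gradient by a constant which does not depend on the truncation, so the truncation was never active. We obtain a little more than is stated in \cite{CF}: the functions representing $Y$ are globally Lipschitz, $Z$ is bounded, and the costs need only be bounded and measurable.

Both ingredients have a history. The integral equation for the gradient appears in Gobet, Richou and Szpruch \cite{GRS}, for one equation with a Lipschitz driver. They derive it from the known existence theory, and show that it is a contraction when the Lipschitz constant in $z$ is small. Our gradient bound uses the doubling of variables of Ishii and Lions \cite{IL}, which is the analytic form of coupling by reflection (see Porretta and Priola \cite{PP}). Chasseigne, Ley and Nguyen \cite{CLN} used that method to obtain weighted Lipschitz bounds for equations with an Ornstein--Uhlenbeck drift. Choosing the test function by solving a one dimensional equation is familiar from coupling arguments, e.g.\ Eberle \cite{Eberle}, and removing a truncation by a bound on $Z$ is a standard device, used for EBSDEs by Liang and Zariphopoulou \cite{LZ}. Our contribution is to combine these ideas into a direct existence proof for the system.

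\section{Setup}

We first fix the state process. It is the strong solution in $\bR^N$ of
\begin{equation}
  dX_t=(AX_t+F(X_t))\,dt+\sigma\,dW_t,\qquad X_0=x_0,
\label{SDE}
\end{equation}
where $W$ is an $N$-dimensional Brownian motion on a filtered probability space $(\Omega,\cF,\{\cF_t\}_{t\ge0},\bP)$, with the filtration right-continuous and each $\cF_t$ complete. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Gradients and the variables $z,p$ are row vectors.

\begin{assumption}\label{A1} The coefficients of \eqref{SDE} satisfy the following.
\begin{itemize}
\item For some $\mu>0$ we have $\langle Ax,x\rangle\le-\mu\|x\|^2$ for all $x$. In particular $\|e^{tA}\|\le e^{-\mu t}$.
\item $F$ is bounded and Lipschitz.
\item $\sigma$ is invertible. We put $a=\sigma\sigma^\top$ and fix $\nu>0$ with $a\ge\nu\,\Id$.
\end{itemize}
\end{assumption}

The two players choose \emph{admissible controls}, that is, predictable processes $u,v$ with values in separable metric spaces $\cU_1,\cU_2$. We are given bounded Borel maps $R:\cU_1\times\cU_2\to\bR^N$ and $L_i:\bR^N\times\cU_1\times\cU_2\to\bR$. Let $\bP^{u,v,T}$ be the measure with density
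\[
  \exp\Big(\int_0^TR(u_t,v_t)^\top dW_t-\frac12\int_0^T\|R(u_t,v_t)\|^2dt\Big)
\]
with respect to $\bP$. The cost to player $i$ is
\[
  J^i(u,v)=\limsup_{T\to\infty}\frac1T\,\bE^{u,v,T}\int_0^TL_i(X_t,u_t,v_t)\,dt .
\]
An admissible pair $(\hat u,\hat v)$ is a \emph{Nash equilibrium} if $J^1(\hat u,\hat v)\le J^1(u,\hat v)$ and $J^2(\hat u,\hat v)\le J^2(\hat u,v)$ for all admissible $u,v$. The Hamiltonians are
\[
  H_i(x,z_i,u,v)=z_iR(u,v)+L_i(x,u,v),\qquad i=1,2 .
\]

\begin{assumption}\label{A2} Write $\bz=(z_1,z_2)$.
\begin{enumerate}[(i)]
\item (Generalised Isaacs condition.) There are Borel maps $u^*,v^*$ from $\bR^{3N}$ to $\cU_1,\cU_2$ such that the functions $H_i^*(x,\bz):=H_i(x,z_i,u^*(x,\bz),v^*(x,\bz))$ satisfy, for all $x,\bz,u,v$,
\[
  H_1^*(x,\bz)\le H_1(x,z_1,u,v^*(x,\bz)),\qquad
  H_2^*(x,\bz)\le H_2(x,z_2,u^*(x,\bz),v).
\]
\item For each $x$ and $i$, the map $\bz\mapsto H_i^*(x,\bz)$ is continuous.
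\end{enumerate}
\end{assumption}

The system to be solved, for triplets $(Y^i,Z^i,\lambda^i)$ with $Y^i$ adapted, $Z^i$ predictable and $\lambda^i\in\bR$, is
\begin{equation}
  Y^i_t=Y^i_T+\int_t^T\big[H_i^*(X_s,Z^1_s,Z^2_s)-\lambda^i\big]ds-\int_t^TZ^i_s\,dW_s,
  \quad 0\le t\le T<\infty .
\label{GAME}
\end{equation}

\begin{remark}
These are the hypotheses of \cite{CF}, with some omitted. We do not need $L_i$ to be Lipschitz in $x$, nor $W$ to have the predictable representation property, nor Assumption 3 of that paper. Our references to \cite{CF} follow the arXiv version.
\end{remark}

\section{Systems of ergodic BSDEs and equilibria}

We treat two players first, and then observe that the number of players is irrelevant.

\subsection{The game between two players}

There are two things to show: that a solution of \eqref{GAME} gives an equilibrium, and that a solution exists. The first is the verification argument of \cite[Theorem 3]{CF}. We include it, in the form we need, to keep the paper self-contained.

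\begin{theorem}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose \eqref{GAME} has a solution with $Z^i$ bounded and $Y^i_t=y^i(X_t)$ for Lipschitz functions $y^i$. Then
\[
  \hat u_t=u^*(X_t,Z^1_t,Z^2_t),\qquad \hat v_t=v^*(X_t,Z^1_t,Z^2_t)
\]
is a Nash equilibrium, and $J^i(\hat u,\hat v)=\lambda^i$.
\end{theorem}

\begin{proof}
The pair $(\hat u,\hat v)$ is predictable. Fix an admissible $u$. Under $\bP^{u,\hat v,T}$ the process $W'=W-\int_0^\cdot R(u_s,\hat v_s)ds$ is a Brownian motion on $[0,T]$, and
\[
  X_T=e^{TA}x_0+\int_0^Te^{(T-s)A}\big(F(X_s)+\sigma R(u_s,\hat v_s)\big)ds+\int_0^Te^{(T-s)A}\sigma\,dW'_s .
\]
Hence $\bE^{u,\hat v,T}\|X_T\|$, and with it $\bE^{u,\hat v,T}|Y^1_T|$, is bounded in $T$. By \eqref{GAME} and Assumption \ref{A2}(i),
\[
  \lambda^1T\le Y^1_T-Y^1_0+\int_0^TL_1(X_s,u_s,\hat v_s)\,ds-\int_0^TZ^1_s\,dW'_s ,
\]
with equality if $u=\hat u$. Take expectations, divide by $T$ and let $T\to\infty$. This gives $J^1(\hat u,\hat v)=\lambda^1\le J^1(u,\hat v)$. The second player is treated in the same way.
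\end{proof}

For existence we need two lemmas, both about the Ornstein--Uhlenbeck operator
\[
  \cL w(x)=\tfrac12\Tr\big(a\nabla^2w(x)\big)+\nabla w(x)Ax .
\]
Its semigroup acts on bounded Borel functions by $P_th(x)=\bE\,h(e^{tA}x+\xi_t)$, where $\xi_t$ is centred Gaussian with covariance $Q_t=\int_0^te^{sA}ae^{sA^\top}ds$. We have $Q_t\ge c(t\wedge1)\Id$ for some $c>0$, and $Q_t$ increases to a finite limit $Q_\infty$. Differentiating the Gaussian density shows that $P_th(x)$ is smooth for $t>0$, that $\partial_tP_th=\cL P_th$, and that
\begin{equation}
  \|\nabla^kP_th\|_\infty\le Ce^{-\mu t}(t\wedge1)^{-k/2}\|h\|_\infty,\qquad k=1,2 .
\label{GAUSS}
\end{equation}
As $t\to\infty$ the densities converge, so $P_th(x)\to\bar h:=\int h\,d\mathcal N(0,Q_\infty)$ by Scheff\'e's lemma. For $\eps\ge0$ we set
\begin{equation}
  w_\eps(x)=\int_\eps^\infty\big(P_th(x)-P_th(0)\big)dt,\qquad w=w_0,\qquad
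  Gh=\int_0^\infty\nabla P_th\,dt .
\label{POISSON}
\end{equation}
By \eqref{GAUSS} these integrals converge, each $w_\eps$ is $C^1$ with bounded gradient, and $\nabla w=Gh$. The first lemma says that $w$ solves $\cL w+h=\bar h$ in an approximate sense. We write $\|p\|_{1/2}=\|p\|_\infty+\sup_{x\ne x'}\|p(x)-p(x')\|/\|x-x'\|^{1/2}$.

\begin{lemma}\label{L1}
Let Assumption \ref{A1} hold and let $h$ be bounded and Borel.
\begin{enumerate}[(i)]
\item $\|Gh\|_{1/2}\le C_0\|h\|_\infty$, where $C_0$ depends only on $A$ and $\sigma$. If $h_n\to h$ boundedly and pointwise, then $Gh_n\to Gh$ pointwise.
\item For $\eps>0$ we have $w_\eps\in C^2$ and $\cL w_\eps=\bar h-P_\eps h$.
\item As $\eps\to0$, we have $w_\eps\to w$ and $\nabla w_\eps\to\nabla w$ uniformly, and $P_\eps h\to h$ Lebesgue almost everywhere.
\item For all small $\eps>0$ we have $P_\eps(\|\nabla w\|)\le1+\|\nabla w_\eps\|$ on $\bR^N$.
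\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each case of \eqref{GAUSS} gives a bound for an increment of $\nabla P_th$. Their geometric mean is
\[
  \|\nabla P_th(x)-\nabla P_th(x')\|\le\sqrt2\,Ce^{-\mu t}(t\wedge1)^{-3/4}\|h\|_\infty\|x-x'\|^{1/2},
\]
which is integrable in $t$. Since $\nabla P_th(x)$ is the integral of $h$ against an integrable kernel, the second claim follows by dominated convergence and \eqref{GAUSS}.

(ii) By \eqref{GAUSS} we may differentiate twice under the integral, and so $\cL w_\eps=\int_\eps^\infty\partial_tP_th\,dt=\bar h-P_\eps h$.

(iii) We have $|w-w_\eps|\le2\eps\|h\|_\infty$ and $\|\nabla w-\nabla w_\eps\|\le2C\sqrt\eps\,\|h\|_\infty$ for $\eps\le1$. For fixed $x$, the Gaussian vector $\eps^{-1/2}(e^{\eps A}x+\xi_\eps-x)$ has mean tending to $0$ and covariance tending to $a$. So there are $c',C'>0$ such that, for small $\eps$,
\[
  |P_\eps h(x)-h(x)|\le C'\int|h(x+\sqrt\eps\,\eta)-h(x)|\,e^{-c'\|\eta\|^2}d\eta .
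\]
The right side tends to $0$ whenever $x$ is a Lebesgue point of $h$.

(iv) Integrating $\nabla P_{\eps+t}h=(P_\eps\nabla P_th)e^{\eps A}$ over $t>0$ gives $\nabla w_\eps=(P_\eps\nabla w)e^{\eps A}$. By (i), both $P_\eps(\|\nabla w\|)(x)$ and $\|P_\eps\nabla w(x)\|$ are within $C_0\|h\|_\infty\bE\|\xi_\eps\|^{1/2}$ of $\|\nabla w(e^{\eps A}x)\|$. Therefore
\[
  P_\eps(\|\nabla w\|)-\|\nabla w_\eps\|\le C_0\|h\|_\infty\big(2\,\bE\|\xi_\eps\|^{1/2}+\|e^{\eps A}-\Id\|\big),
\]
and the right side tends to $0$.
\end{proof}

The second lemma is the heart of the proof. It assumes only a differential inequality, and its conclusion does not involve $\lambda$.

\begin{lemma}\label{L2}
Let Assumption \ref{A1} hold, and let $K>0$ and $\lambda\in\bR$. If $w\in C^2(\bR^N)$ has bounded gradient and
\[
  |\cL w-\lambda|\le K(2+\|\nabla w\|)\quad\text{on }\bR^N,
\]
then
\begin{equation}
  \|\nabla w\|_\infty\le\Lambda:=6K\int_0^\infty e^{2Kt-\mu\nu t^2}dt .
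\label{LAMBDA}
\end{equation}
\end{lemma}

\begin{proof}
Define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and
\[
  \psi'(r)=6K\int_0^\infty e^{(2K-\mu r)t-\mu\nu t^2}dt .
\]
Then $0<\psi'\le\Lambda$, and
\begin{equation}
  2\nu\psi''(r)+(2K-\mu r)\psi'(r)=6K\int_0^\infty\partial_t\big(e^{(2K-\mu r)t-\mu\nu t^2}\big)dt=-6K .
\label{ODE}
\end{equation}
It suffices to show that $w(x)-w(x')\le\psi(\|x-x'\|)$ for all $x,x'$. Suppose not. Put $V(x)=\|x\|^2$ and $w^\pm=w\pm\delta V$. For small $\delta>0$ the function
\[
  \Phi(x,x')=w^-(x)-w^+(x')-\psi(\|x-x'\|)
\]
is positive somewhere. Since $\cL V+K\|\nabla V\|\le\Tr a-2\mu\|x\|^2+2K\|x\|$ is bounded above, we can also arrange that $\delta(\cL V+K\|\nabla V\|)<K$. The hypothesis then gives
\begin{equation}
  \cL w^->\lambda-K(3+\|\nabla w^-\|),\qquad \cL w^+<\lambda+K(3+\|\nabla w^+\|).
\label{SUB}
\end{equation}

As $w$ grows at most linearly, $\Phi$ attains its maximum at some point $(x,x')$. As $\Phi\le0$ on the diagonal, $x-x'=r\theta$ with $r>0$ and $\|\theta\|=1$. The first order conditions are
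\[
  \nabla w^-(x)=\nabla w^+(x')=\psi'(r)\theta^\top .
\]
Let $M=\nabla^2w^-(x)-\nabla^2w^+(x')$. Moving both points by the same vector shows that $M\le0$. Moving them to $(x+s\theta,x'-s\theta)$ shows that $\theta^\top M\theta\le4\psi''(r)$. Since $a\ge\nu\theta\theta^\top$ and $M\le0$, it follows that $\Tr(aM)\le\nu\,\theta^\top M\theta\le4\nu\psi''(r)$. Hence, by dissipativity and \eqref{ODE},
\begin{align*}
  \cL w^-(x)-\cL w^+(x')&=\tfrac12\Tr(aM)+r\psi'(r)\,\theta^\top A\theta\\
  &\le2\nu\psi''(r)-\mu r\psi'(r)=-2K\big(3+\psi'(r)\big).
\end{align*}
But by \eqref{SUB} the left side is strictly larger than $-2K(3+\psi'(r))$, a contradiction.
\end{proof}

We can now solve the system. The only features of $H_i^*$ that matter are continuity and growth, so we state the result for general drivers. We use the Schauder--Tychonoff theorem \cite{Tychonoff}: \emph{a continuous map from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point.}

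\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold and let $\cI$ be a finite or countable set. For $i\in\cI$, let $f^i:\bR^N\times(\bR^N)^{\cI}\to\bR$ be Borel, with $f^i(x,\cdot)$ continuous in the product topology for each $x$. Suppose that, for some $\kappa>0$ and all $i,x,\bz$,
\[
  |f^i(x,\bz)|\le\kappa(1+\|z_i\|).
\]
Let $\Lambda$ be given by \eqref{LAMBDA} with $K=\kappa(1+\|\sigma\|)+\|F\|_\infty$. Then there are constants $\lambda^i$ and functions $y^i\in C^1(\bR^N)$ with $\|\nabla y^i\|_\infty\le\Lambda$ such that, for every $x_0$, the processes $Y^i_t=y^i(X_t)$ and $Z^i_t=\nabla y^i(X_t)\sigma$ satisfy, almost surely,
\begin{equation}
  Y^i_t=Y^i_T+\int_t^T\big[f^i(X_s,\bZ_s)-\lambda^i\big]ds-\int_t^TZ^i_s\,dW_s,
  \quad 0\le t\le T<\infty .
\label{SYSTEM}
\end{equation}
Here $\bZ=(Z^j)_{j\in\cI}$.
\end{theorem}

\begin{proof}
We absorb $F$ into the driver by setting
\[
  g^i(x,\bp)=p_iF(x)+f^i\big(x,(p_j\sigma)_{j\in\cI}\big),\qquad\text{so that}\quad|g^i(x,\bp)|\le K(1+\|p_i\|).
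\]

\emph{Step 1: a fixed point.} Let $\pi$ be the radial projection of $\bR^N$ onto the closed ball of radius $\Lambda$ about $0$, and let
\[
  \cB=\{p:\bR^N\to\bR^N\ :\ \|p\|_{1/2}\le C_0K(1+\Lambda)\}.
\]
By the Arzel\`a--Ascoli theorem, $\cB$ is a compact convex metrisable set for the topology of locally uniform convergence, and a sequence in $\cB$ converges as soon as it converges pointwise. The product $\cB^{\cI}$ is also compact, convex and metrisable. For $\bp\in\cB^{\cI}$ define the Borel functions
\[
  h^i_{\bp}(x)=g^i\big(x,(\pi(p_j(x)))_{j\in\cI}\big).
\]
They satisfy
\begin{equation}
  |h^i_{\bp}(x)|\le K\big(1+\min\{\Lambda,\|p_i(x)\|\}\big),
\label{TRUNC}
\end{equation}
and $h^i_{\bp}(x)$ is continuous in $\bp$ for each $x$. By Lemma \ref{L1}(i), $\bp\mapsto(Gh^i_{\bp})_{i\in\cI}$ is therefore a continuous map from $\cB^{\cI}$ to itself. Let $\bp$ be a fixed point. For each $i$, apply \eqref{POISSON} to $h=h^i_{\bp}$, and put $y^i=w$ and $\lambda^i=\bar h$. Then $\nabla y^i=Gh=p_i$.

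\emph{Step 2: the truncation is inactive.} Fix $i$ and keep the notation $h,w,w_\eps$. By \eqref{TRUNC} we have $|h|\le K(1+\|\nabla w\|)$. So, by Lemma \ref{L1}(ii) and (iv), for small $\eps>0$,
\[
  |\cL w_\eps-\lambda^i|=|P_\eps h|\le K\big(1+P_\eps(\|\nabla w\|)\big)\le K(2+\|\nabla w_\eps\|).
\]
Lemma \ref{L2} gives $\|\nabla w_\eps\|_\infty\le\Lambda$, and letting $\eps\to0$ gives $\|p_i\|_\infty\le\Lambda$. This holds for every $i$, so $\pi$ fixes every $p_j(x)$, and
\begin{equation}
  h(x)-\nabla w(x)F(x)=f^i\big(x,(\nabla y^j(x)\sigma)_{j\in\cI}\big).
\label{DRIVER}
\end{equation}

\emph{Step 3: the EBSDE.} By It\^o's formula and Lemma \ref{L1}(ii),
\[
  w_\eps(X_t)=w_\eps(X_T)+\int_t^T\big[(P_\eps h-\nabla w_\eps F)(X_s)-\lambda^i\big]ds-\int_t^T\nabla w_\eps(X_s)\sigma\,dW_s .
\]
Since $\sigma^{-1}F$ is bounded, Girsanov's theorem shows that for $s>0$ the law of $X_s$ is equivalent to the nondegenerate Gaussian law of $e^{sA}x_0+\xi_s$. Lemma \ref{L1}(iii) thus gives $P_\eps h(X_s)\to h(X_s)$, boundedly and $\bP\otimes ds$-a.e. As $w_\eps$ and $\nabla w_\eps$ converge uniformly, we can pass to the limit in every term, in $L^2(\bP)$. By \eqref{DRIVER} the limit is \eqref{SYSTEM}. Both sides are continuous in $(t,T)$, so one null set serves for all $t,T$.
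\end{proof}

The theorem of Cohen and Fedyashov follows at once.

\begin{theorem}\label{T3}
Under Assumptions \ref{A1} and \ref{A2}, the system \eqref{GAME} has a solution $(Y^i,Z^i,\lambda^i)$, $i=1,2$, with $Y^i_t=y^i(X_t)$ and $Z^i_t=\nabla y^i(X_t)\sigma$. The functions $y^i$ are $C^1$ with bounded gradient, and in particular of polynomial growth. The game has a Nash equilibrium in feedback form, with costs $(\lambda^1,\lambda^2)$.
\end{theorem}

\begin{proof}
The functions $H_i^*$ are Borel, continuous in $\bz$, and satisfy $|H_i^*(x,\bz)|\le\|R\|_\infty\|z_i\|+\|L_i\|_\infty$. Apply Theorem \ref{T2} with $f^i=H_i^*$, and then Theorem \ref{T1}.
\end{proof}

\begin{remark}
The players interact only in Step 1, where continuity is all that is needed. In Step 2 they separate, because the bound on $f^i$ involves $z_i$ alone. Taking $\cI$ to be a single point also recovers the scalar result \cite[Theorem 5]{CF}. We make no claim of uniqueness.
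\end{remark}

\begin{remark}
The proof in \cite{CF} extracts a convergent subsequence of the Picard iterates, and then uses that $Z^{i,n}-Z^{i,n-1}\to0$. What is needed there is that an iterate be close to its predecessor in the original sequence, and we do not see how compactness alone provides this. With a fixed point theorem in place of the iteration, the question does not arise.
\end{remark}

\subsection{Finitely or countably many players}

Let the players be indexed by a finite or countable set $\cI$, with separable metric control spaces $\cU_i$, and put $\cU=\prod_i\cU_i$. Let $R:\cU\to\bR^N$ and $L_i:\bR^N\times\cU\to\bR$ be Borel and bounded, uniformly in $i$. Define $J^i(\bu)$ and $H_i(x,z_i,\bu)$ as before, and write $\bu_{-i}$ for the controls of the players other than $i$.

\begin{theorem}
Let Assumption \ref{A1} hold. Suppose there is a Borel map $\bu^*:\bR^N\times(\bR^N)^{\cI}\to\cU$ such that, for all $i,x,\bz$ and $u_i\in\cU_i$,
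\[
  H_i^*(x,\bz):=H_i(x,z_i,\bu^*(x,\bz))\le H_i\big(x,z_i,(u_i,\bu^*_{-i}(x,\bz))\big),
\]
and that each $H_i^*(x,\cdot)$ is continuous in the product topology. Then there is a feedback control $\hat\bu$ with $J^i(\hat\bu)\le J^i(u_i,\hat\bu_{-i})$ for every $i$ and every admissible $u_i$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{T2} with $f^i=H_i^*$, and put $\hat\bu_t=\bu^*(X_t,\bZ_t)$. The proof of Theorem \ref{T1} considers one deviating player at a time, and applies with $\hat\bu_{-i}$ in place of $\hat v$.
\end{proof}

\end{document}
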